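# Ordering the variables in matrix-free estimation of Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract** A Gaussian mixture model (GMM) can be fitted without matrix operations by writing each component as a chain of regressions and applying a minorization–maximization (MM) algorithm. The speed of this algorithm has been observed to depend unpredictably on the ordering of the $d$ variables. In this article, we determine how the ordering affects the asymptotic rate of convergence. Let $T_{\mathrm{EM}}$ be the relaxation time of the expectation–maximization (EM) algorithm, which is close to one for well-separated components. We show that, up to a factor $T_{\mathrm{EM}}$, only the last variable matters. This gives a polynomial-time ordering rule that loses at most that factor. A second rule loses less than $2d$ in time $2^d$, up to polynomial factors. We then prove that both rules are essentially the best possible. Guaranteeing a loss of $T_{\mathrm{EM}}^{1-\eta}$ is NP-hard and, under the strong exponential time hypothesis, cannot be done in time $(2-\eta)^d$. We also characterize exactly the sets of orderings that can be much faster than all others. The characterization, and the hardness with a smaller exponent, hold for correctly specified models as well.

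**Keywords** Gaussian mixture model · Minorization–maximization algorithm · Variable ordering · Rate of convergence · Computational complexity

**Mathematics Subject Classification** 62-08 · 62H30 · 68Q17

## 1 Introduction

Much of model-based cluster analysis rests on the Gaussian mixture model (GMM); see McLachlan and Peel (2000). A GMM with $g$ components has density

$$f(\boldsymbol x;\boldsymbol\theta)=\sum_{i=1}^g\pi_i\,\phi_d(\boldsymbol x;\boldsymbol\mu_i,\boldsymbol\Sigma_i),$$

where $\phi_d$ is the $d$-variate Gaussian density, and $\boldsymbol\theta$ collects the weights, means and covariance matrices. Given a sample $\boldsymbol x_1,\dots,\boldsymbol x_n$, the log-likelihood $\ell(\boldsymbol\theta)=\sum_j\log f(\boldsymbol x_j;\boldsymbol\theta)$ is usually maximized by the expectation–maximization (EM) algorithm of Dempster et al. (1977).

Nguyen and McLachlan (2015) proposed an alternative. Their linear regression characterization (LRC) regresses each variable on its predecessors, within each component. A separable minorizer (De Pierro 1995; Becker et al. 1997) then yields a minorization–maximization (MM) algorithm that needs no matrix operations.

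The likelihood does not depend on the ordering of the variables, but this algorithm does. In their Sect. 5.3, Nguyen and McLachlan ran all 24 orderings of four variables. The range of the computing times was about 40–50% of the mean, and they were unable to predict the best ordering. We ask which ordering is the fastest, and whether it can be found without trying them all.

We know of no earlier theory for this question. General formulas for the local rates of EM and MM algorithms are given by Dempster et al. (1977), Meng (1994) and Lange et al. (2000). The closest work is that of van Dyk and Meng (1997), who studied the order in which conditional maximizations are performed. Here, however, all regressions are updated simultaneously, and a reordering changes the parametrization itself. The LRC of one Gaussian density is the modified Cholesky decomposition (Pourahmadi 1999). Its ordering has been studied for regularized estimation (e.g. Rajaratnam and Salzman 2013), where the concern is the estimate rather than the speed of its computation.

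In this article, we give two rules for choosing the ordering and bound the loss of each. We then construct data on which the orderings have prescribed speeds. The construction shows that the trade-off between accuracy and effort offered by the two rules cannot be substantially improved, under standard hypotheses of complexity theory.

The article proceeds as follows. Section 2 describes the algorithm, and Sect. 3 derives its rate and the two rules. The construction is presented in Sect. 4 and its computational consequences in Sect. 5. Section 6 concludes. All proofs are in the Appendix.

## 2 Linear regression characterization

Let $d\ge3$ and $[d]=\{1,\dots,d\}$. For $S\subset[d]$, put $\tilde{\boldsymbol x}_S=(1,\boldsymbol x_S^T)^T$. A *link* is a pair $(S,k)$ with $k\in[d]\setminus S$. Under component $i$, the regression of $X_k$ on $\tilde{\boldsymbol X}_S$ has coefficient vector $\boldsymbol\beta_{i,k|S}$ and residual variance $\sigma^2_{i,k|S}$. Both are smooth functions of $\boldsymbol\theta$.

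For an ordering $\omega=(\omega_1,\dots,\omega_d)$ of $[d]$, we write $(S,k)\in\omega$ if $S$ is the set of predecessors of $k$. The LRC for $\omega$ is

$$\phi_d(\boldsymbol x;\boldsymbol\mu_i,\boldsymbol\Sigma_i)=\prod_{(S,k)\in\omega}\phi_1\big(x_k;\boldsymbol\beta_{i,k|S}^T\tilde{\boldsymbol x}_S,\sigma^2_{i,k|S}\big).$$

### 2.1 Minorization–maximization algorithm

Fix $p>0$ and $\delta>0$; Nguyen and McLachlan use $p=2$ and a small $\delta$. With $x_{j,0}=1$, let

$$\alpha^S_{j,l}=\frac{|x_{j,l}|^p+\delta}{\sum_{l'\in S\cup\{0\}}(|x_{j,l'}|^p+\delta)},\qquad l\in S\cup\{0\}.$$

Let $\tau_{ij}$ be the current posterior probability that $\boldsymbol x_j$ belongs to component $i$. Put $n_i=\sum_j\tau_{ij}$ and

$$\boldsymbol M_{i,S}=\sum_j\tau_{ij}\tilde{\boldsymbol x}_{j,S}\tilde{\boldsymbol x}_{j,S}^T,\qquad \boldsymbol D_{i,S}=\operatorname{diag}_l\Big(\sum_j\tau_{ij}x_{j,l}^2/\alpha^S_{j,l}\Big).$$

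By the Cauchy–Schwarz inequality, $\boldsymbol D_{i,S}-\boldsymbol M_{i,S}$ is positive semidefinite. It is zero when $S=\emptyset$.

One *sweep* of the algorithm has two steps. For all $i$ and all $(S,k)\in\omega$, the first step sets

$$\pi_i\leftarrow\frac{n_i}{n},\qquad \boldsymbol\beta_{i,k|S}\leftarrow\boldsymbol\beta_{i,k|S}+\boldsymbol D_{i,S}^{-1}\sum_j\tau_{ij}\tilde{\boldsymbol x}_{j,S}\big(x_{j,k}-\boldsymbol\beta_{i,k|S}^T\tilde{\boldsymbol x}_{j,S}\big).\tag{1}$$

The second step recomputes the $\tau_{ij}$ and sets

$$\sigma^2_{i,k|S}\leftarrow\frac1{n_i}\sum_j\tau_{ij}\big(x_{j,k}-\boldsymbol\beta_{i,k|S}^T\tilde{\boldsymbol x}_{j,S}\big)^2.\tag{2}$$

These are updates (16)–(18) of Nguyen and McLachlan (2015). We work near a nonsingular solution and omit their safeguard against vanishing variances.

### 2.2 Relaxation times

A *regular maximizer* is an interior stationary point $\hat{\boldsymbol\theta}$ of $\ell$ at which the observed information $\mathcal I=-\nabla^2\ell$ is positive definite. It is a fixed point of the algorithm for every ordering. From now on, all quantities are evaluated at such a point.

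Let $\rho(\omega)$ be the spectral radius of the Jacobian of one sweep. This is the asymptotic rate of linear convergence (Ortega and Rheinboldt 1970, Sect. 10.1). We define the *relaxation time* and the *loss* of $\omega$ by

$$T(\omega)=\frac1{1-\rho(\omega)}\qquad\text{and}\qquad\frac{T(\omega)}{\min_{\omega'}T(\omega')},$$

respectively. When $T(\omega)$ is large, it is approximately the number of sweeps needed to reduce the error by a factor $e$.

We regard $\mathcal I$ as a quadratic form in a tangent vector $v$, and write a dot for differentiation along $v$. The complete-data information is

$$\begin{aligned}\mathcal I_c(v)&=\sum_in_i\Big[\frac{\dot\pi_i^2}{\pi_i^2}+\dot{\boldsymbol\mu}_i^T\boldsymbol\Sigma_i^{-1}\dot{\boldsymbol\mu}_i+\frac12\operatorname{tr}\{(\boldsymbol\Sigma_i^{-1}\dot{\boldsymbol\Sigma}_i)^2\}\Big]\\&=\sum_i\frac{n_i\dot\pi_i^2}{\pi_i^2}+\sum_i\sum_{(S,k)\in\omega}\frac{\dot{\boldsymbol\beta}_{i,k|S}^T\boldsymbol M_{i,S}\dot{\boldsymbol\beta}_{i,k|S}+2n_i(\dot\sigma_{i,k|S})^2}{\sigma^2_{i,k|S}},\end{aligned}\tag{3}$$

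for any $\omega$. The difference $\mathcal I_c-\mathcal I$ is the conditional variance of the complete-data score (Louis 1982), so $\mathcal I\le\mathcal I_c$. The EM algorithm has rate $\rho_{\mathrm{EM}}=1-1/T_{\mathrm{EM}}$, where

$$T_{\mathrm{EM}}=\max_{v\ne0}\mathcal I_c(v)/\mathcal I(v)$$

(Dempster et al. 1977). This number equals one when $g=1$, and is close to one for well-separated components (cf. Ma et al. 2000).

All of these definitions have *population versions*. In them, sums over the sample become expectations under $f(\cdot;\boldsymbol\theta^0)$, $n$ becomes one, and $\hat{\boldsymbol\theta}$ becomes $\boldsymbol\theta^0$. Then $\mathcal I$ is the Fisher information. By the uniform law of large numbers, the relaxation times at a consistent root for a random sample from $f(\cdot;\boldsymbol\theta^0)$ converge in probability to their population values.

## 3 Rates of convergence

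The results of this section hold for both samples and populations. For each link, define the nonnegative form

$$\mathcal E_{S,k}(v)=\sum_i\frac{\dot{\boldsymbol\beta}_{i,k|S}^T(\boldsymbol D_{i,S}-\boldsymbol M_{i,S})\dot{\boldsymbol\beta}_{i,k|S}}{\sigma^2_{i,k|S}},$$

and put

$$\mathcal G_\omega=\mathcal I_c+\sum_{(S,k)\in\omega}\mathcal E_{S,k},\qquad H(\omega)=\max_{v\ne0}\frac{\mathcal G_\omega(v)}{\mathcal I(v)}.\tag{4}$$

**Theorem 1** *For every ordering,*

$$\{1-1/H(\omega)\}^2\le\rho(\omega)\le1-1/H(\omega).$$

*In particular, $H(\omega)/2\le T(\omega)\le H(\omega)$ and $\rho(\omega)\ge\rho_{\mathrm{EM}}^2$.*

A sweep computes the posterior probabilities twice. Thus no ordering has a better asymptotic rate than EM per such computation. This makes precise a comment of Nguyen (2016, Remark 4).

### 3.1 The last variable

For $k\in[d]$, let

$$\kappa(k)=\max_i\lambda_{\max}\big(\boldsymbol M_{i,[d]\setminus\{k\}}^{-1}\boldsymbol D_{i,[d]\setminus\{k\}}\big).$$

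**Theorem 2** *For every ordering,*

$$\kappa(\omega_d)\le T(\omega)\le\kappa(\omega_d)\,T_{\mathrm{EM}}.$$

*Hence any ordering whose last variable minimizes $\kappa$ has loss at most $T_{\mathrm{EM}}$.*

We call this the *last-variable rule*. It requires the solution of $gd$ eigenvalue problems of order $d$. For well-separated components, the $d!$ orderings therefore fall into $d$ classes, each with a nearly constant relaxation time.

For example, let $p=2$ and $\delta\to0$, and suppose that no data entry is zero. Then $\boldsymbol D_{i,S}$ tends to $\operatorname{tr}(\boldsymbol M_{i,S})$ times the identity matrix $\boldsymbol I$. Take $g=1$ and standardized variables, which are uncorrelated except for one pair with correlation $1-\epsilon\in(0,1)$. The relaxation time is $d$ if a member of that pair comes last, and $d/\epsilon$ otherwise.

### 3.2 Bottlenecks

When the components overlap, $T_{\mathrm{EM}}$ can be large, and the earlier positions may matter. Define the *cost* of a link and the *bottleneck* of an ordering by

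$$c(S,k)=\frac1{T_{\mathrm{EM}}}\max_{v\ne0}\frac{\mathcal I_c(v)+\mathcal E_{S,k}(v)}{\mathcal I(v)},\qquad C(\omega)=\max_{(S,k)\in\omega}c(S,k).$$

Note that $c(S,k)\ge1$ and $c(\emptyset,k)=1$.

If two orderings have the same set of variables in their first $l$ positions, then the first $l$ entries of one, followed by the remaining entries of the other, form an ordering. We call it a *crossover* of the two.

**Theorem 3** *For every ordering,*

$$\tfrac12C(\omega)\le T(\omega)/T_{\mathrm{EM}}\le(d-1)\,C(\omega).$$

*Furthermore, if $\omega''$ is a crossover of $\omega$ and $\omega'$, then $T(\omega'')\le2T(\omega)+2T(\omega')$.*

A minimizer of $C$ can be found by dynamic programming over subsets (Bellman 1962; Held and Karp 1962). Set $V(\emptyset)=1$ and

$$V(S)=\min_{k\in S}\max\{V(S\setminus\{k\}),\,c(S\setminus\{k\},k)\},$$

and trace the minimizers back from $S=[d]$. This *bottleneck rule* evaluates $d2^{d-1}$ costs. Its loss is at most $2(d-1)$, whatever the overlap.

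## 4 Mixtures with prescribed rates

We now show that every assignment of costs to links can occur, up to factors that are logarithmic in the largest cost when $d$ is fixed.

A *pattern* is a triple $(A,B,k)$, where $A$, $B$ and $\{k\}$ are disjoint subsets of $[d]$ and $A\ne\emptyset$. An ordering *matches* the pattern if $k$ comes after every member of $A$ and before every member of $B$. When $A\cup B\cup\{k\}=[d]$, this says exactly that $(A,k)\in\omega$.

Let $m\ge1$ patterns be given, with costs $c_1,\dots,c_m\in[1,\Lambda]$, where $\Lambda\ge2$. Let $C^*(\omega)$ be the largest cost of a pattern that $\omega$ matches, or one if there is none. Take any integer

$$N\ge\max\{N_0,\,d,\,m,\,\log\Lambda\}.$$

We write $x\lesssim y$ if $x\le N^Ky$, and $x\approx y$ if $x\lesssim y\lesssim x$. The constants $N_0$ and $K$ depend only on $p$ and $\delta$.

**Theorem 4** *There is a sample of $n\lesssim1$ rational points, and a regular maximizer $\hat{\boldsymbol\theta}$ of its $2m$-component likelihood, such that*

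$$T_{\mathrm{EM}}\approx\Lambda\qquad\text{and}\qquad T(\omega)\approx\Lambda\,C^*(\omega)\quad\text{for all }\omega.$$

*For rational inputs, the sample, and $\hat{\boldsymbol\theta}$ to any number of digits, can be computed in time polynomial in $N$, the input length and the number of digits.*

The sample in Theorem 4 is artificial. The next result shows that the same behavior occurs when the model is correct.

**Theorem 5** *There is a GMM with $2m$ equally weighted components and nonsingular Fisher information whose population relaxation times satisfy*

$$T_{\mathrm{EM}}\approx\Lambda^3\qquad\text{and}\qquad T(\omega)\approx\Lambda^3\,C^*(\omega)\quad\text{for all }\omega.$$

*If $\Lambda$ and the $c_r$ are squares of rational numbers, then its parameters are rational and computable in time polynomial in $N$ and the input length.*

To see the mechanism, let $Z_1,Z_2,Z_3$ be independent standard Gaussian variables, and consider a component with

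$$X_1=\epsilon Z_1,\qquad X_2=Z_2,\qquad X_3=(3Z_1+4Z_3)/5.$$

We arrange the overlap so that the correlation between $X_2$ and $X_3$ is poorly determined. In the ordering $(1,2,3)$, a change in this correlation changes the coefficient of $X_1$ in the regression for $X_2$ by about $1/\epsilon$ times as much. Update (1) makes such a change very slowly. No other ordering requires a large change of any coefficient, not even $(2,1,3)$, which has the same last variable.

Call a nonempty proper subset $\mathcal O$ of the orderings a *fast set* if, along some sequence of samples and regular maximizers,

$$\max_{\omega\in\mathcal O}T(\omega)\Big/\min_{\omega\notin\mathcal O}T(\omega)\to0.$$

**Corollary 1** *A nonempty proper subset of the orderings is a fast set if and only if it is closed under crossover. The same is true with populations in place of samples.*

In particular, any one ordering can be arbitrarily faster than all $d!-1$ others. On the other hand, $(1,2,3,4)$ and $(2,1,4,3)$ can never be the only fast orderings of four variables.

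## 5 Computational complexity

An *ordering rule* is a deterministic algorithm that receives $g$ and a rational sample, of total bit length $L$, and returns an ordering. It may also read a regular maximizer $\hat{\boldsymbol\theta}$ to any number of digits, so that none of its difficulty is due to fitting the model. A *population rule* instead receives a rational $\boldsymbol\theta^0$ of bit length $L$.

The strong exponential time hypothesis (SETH; Impagliazzo and Paturi 2001) implies that, for each $\eta>0$, the satisfiability of formulas in conjunctive normal form with $s$ variables cannot be decided in time $(2-\eta)^s$ times a polynomial in their length.

**Theorem 6** *Fix $\eta\in(0,1/3)$ and $K'>0$. Suppose that an ordering rule always has loss at most $L^{K'}T_{\mathrm{EM}}^{1-\eta}$.*

*(a) If it runs in time polynomial in $L$, then $\mathrm P=\mathrm{NP}$.*

*(b) If it runs in time $(2-\eta)^d$ times a polynomial in $L$, then SETH is false.*

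*Both conclusions also hold for population rules with loss at most $L^{K'}T_{\mathrm{EM}}^{1/3-\eta}$.*

Thus, unless $\mathrm P=\mathrm{NP}$, the last-variable rule attains the best exponent of $T_{\mathrm{EM}}$ that is available in polynomial time. Under SETH, any improvement of this exponent requires essentially the running time of the bottleneck rule, which removes the dependence on $T_{\mathrm{EM}}$ altogether.

## 6 Conclusions

We have shown that the fastest ordering for the matrix-free MM algorithm is easy to predict when the components are well separated, since only its last variable matters. For overlapping components, the relaxation time is governed by the most costly link, and the costs can be essentially arbitrary. This yields an exact description of the fast sets, together with matching upper and lower bounds on the effort needed to find a good ordering.

Our results concern the asymptotic rate at a given maximizer. Measured computing times also depend on the early iterations and on the stopping criterion, which we have not analyzed. Two questions remain open. Our hard instances have many components, so the complexity for fixed $g$ is unknown. For correctly specified models, we have only located the best polynomial-time exponent of $T_{\mathrm{EM}}$ between $1/3$ and $1$.

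## Appendix

### Proof of Theorem 1

Write $\mathcal G=\mathcal G_\omega$ and $H=H(\omega)$, and identify forms with matrices in the LRC coordinates. Let block 1 contain the weights and regression coefficients, and let block 2 contain the variances. By (3) and (4), $\mathcal G$ is block diagonal and $\mathcal I\le\mathcal G$.

Each of (1) and (2) adds to its block $b$ the gradient $\nabla_b\ell$, multiplied by a smooth matrix whose value at $\hat{\boldsymbol\theta}$ is $\mathcal G_{bb}^{-1}$. Hence the Jacobian of a sweep maps $(v_1,v_2)$ to $(v_1',v_2')$, where

$$\mathcal G_{11}(v_1'-v_1)=-\mathcal I_{11}v_1-\mathcal I_{12}v_2,\qquad \mathcal G_{22}(v_2'-v_2)=-\mathcal I_{21}v_1'-\mathcal I_{22}v_2.$$

Split $\mathcal I=\mathcal I_{\rm diag}+\mathcal I_{\rm off}$ into its diagonal and off-diagonal blocks. Following Young (1954), set $v'=\nu^2v$ and rescale $v_2$ by $\nu$. This shows that $\nu^2\ne0$ is an eigenvalue if and only if

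$$\mathcal N(\nu)=(\nu^2-1)\mathcal G+\mathcal I_{\rm diag}+\nu\,\mathcal I_{\rm off}$$

is singular.

For the upper bound, let $v$ be a complex null vector with $v^*\mathcal Gv=1$. Put $a=v^*\mathcal I_{\rm diag}v$ and $b=v^*\mathcal I_{\rm off}v$, so that $\nu^2+b\nu-(1-a)=0$. Changing the sign of $v_2$ preserves $v^*\mathcal Gv$, so $a\pm b\in[1/H,1]$. The quadratic is therefore nonpositive at $0$ and positive at $\pm1$, and its roots are real and lie in $(-1,1)$. It follows that

$$\nu^2=1-a-b\nu\le1-a+|b|\le1-1/H.$$

For the lower bound, note that $\mathcal N(1)=\mathcal I$ is positive definite. By continuity of the smallest eigenvalue, for real $v\neq0$ and $0\le\nu<1$,

$$v^T\mathcal N(\nu)v\le0\quad\Longrightarrow\quad\rho(\omega)\ge\nu^2.\tag{5}$$

Take $\nu=1-1/H$ and a vector $v$ that attains the maximum in (4). Since $\mathcal I_{\rm diag}\le\mathcal G$ and $\mathcal I(v)=(1-\nu)\mathcal G(v)$,

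$$\begin{aligned}v^T\mathcal N(\nu)v&=(\nu^2-1)\mathcal G(v)+(1-\nu)\mathcal I_{\rm diag}(v)+\nu\mathcal I(v)\\&\le\{\nu^2-1+(1-\nu)+\nu(1-\nu)\}\mathcal G(v)=0.\end{aligned}$$

The final assertions follow from $1-(1-1/H)^2\le2/H$ and $H\ge T_{\mathrm{EM}}$. ∎

### Proof of Theorem 2

Let $S^*=[d]\setminus\{\omega_d\}$ and $\kappa=\kappa(\omega_d)\ge1$. Every link $(S,k)\in\omega$ has $S\subset S^*$. Extend a vector $\boldsymbol b$, indexed by $S\cup\{0\}$, by zeros to a vector $\boldsymbol b_*$ indexed by $S^*\cup\{0\}$. Since $\alpha^S_{j,l}\ge\alpha^{S^*}_{j,l}$,

$$\boldsymbol b^T\boldsymbol D_{i,S}\boldsymbol b\le\boldsymbol b_*^T\boldsymbol D_{i,S^*}\boldsymbol b_*\le\kappa\,\boldsymbol b_*^T\boldsymbol M_{i,S^*}\boldsymbol b_*=\kappa\,\boldsymbol b^T\boldsymbol M_{i,S}\boldsymbol b.$$

Thus $\mathcal G_\omega\le\kappa\mathcal I_c$, and Theorem 1 gives the upper bound.

Now let $v$ move only $\boldsymbol\beta_{i,\omega_d|S^*}$, for a component and along an eigenvector that attain $\kappa$. Then $\mathcal I_{\rm off}(v)=0$ and $\mathcal I(v)\le\mathcal I_c(v)=\mathcal G_\omega(v)/\kappa$. Applying (5) with $\nu^2=1-1/\kappa$ gives the lower bound. ∎

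### Proof of Theorem 3

The forms $\mathcal E_{S,k}$ are nonnegative, and at most $d-1$ of those in (4) are nonzero. Hence

$$T_{\mathrm{EM}}C(\omega)\le H(\omega)\le(d-1)T_{\mathrm{EM}}C(\omega).$$

Every link of a crossover $\omega''$ belongs to $\omega$ or to $\omega'$, so $\mathcal G_{\omega''}\le\mathcal G_\omega+\mathcal G_{\omega'}$. Both claims now follow from Theorem 1. ∎

### Two lemmas

Let $\boldsymbol\gamma$ denote the slopes of a regression, that is, $\boldsymbol\beta$ without its intercept $\beta_0$. Let $\boldsymbol e_l$ be the $l$th coordinate vector, and put $\boldsymbol J=\boldsymbol e_1\boldsymbol e_2^T+\boldsymbol e_2\boldsymbol e_1^T$.

**Lemma 1** *For each pattern $(A,B,k)$ and each $\epsilon\in(0,1]$, there is a matrix $\boldsymbol F$, with $\|\boldsymbol F\|\le2\sqrt d$ and $\|\boldsymbol F^{-1}\|\lesssim1/\epsilon$, that has the following property. For the covariance matrices $\boldsymbol F(\boldsymbol I+h\boldsymbol J)\boldsymbol F^T$ with $|h|\le1/2$, put*

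$$\Delta_\omega(h)=\sum_{(S,j)\in\omega}\|\partial_h\boldsymbol\gamma_{j|S}\|^2/\sigma^2_{j|S}.$$

*Then $\Delta_\omega(h)\approx\epsilon^{-2}$ if $\omega$ matches the pattern, and $\Delta_\omega(h)\lesssim1+h^2\epsilon^{-2}$ otherwise.*

*Proof* Choose $a\in A$. If $B=\emptyset$, put $\boldsymbol w=\boldsymbol e_a$. Otherwise choose $b\in B$ and put $\boldsymbol w=(3\boldsymbol e_a+4\boldsymbol e_b)/5$. Let $\boldsymbol Z$ be centered Gaussian with covariance matrix $\boldsymbol I+h(\boldsymbol e_k\boldsymbol w^T+\boldsymbol w\boldsymbol e_k^T)$, and let $W=\boldsymbol w^T\boldsymbol Z$. Define $\boldsymbol Y=\boldsymbol F_0\boldsymbol Z$ by

$$Y_a=\epsilon Z_a-\sum_{j\in A\setminus\{a\}}Z_j,\qquad Y_b=W,\qquad Y_j=W+\epsilon Z_j\quad(j\in B\setminus\{b\}),$$

and $Y_j=Z_j$ for all other $j$. The squared entries of $\boldsymbol F_0$ sum to at most $3d$. The inverse map is given by

$$Z_a=\epsilon^{-1}\sum_{j\in A}Y_j,\qquad Z_b=(5Y_b-3Z_a)/4,\qquad Z_j=(Y_j-Y_b)/\epsilon\quad(j\in B\setminus\{b\}).$$

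Thus both norm bounds hold for $\boldsymbol F=\boldsymbol F_0\boldsymbol O$, where $\boldsymbol O$ is an orthogonal matrix with first two columns $\boldsymbol e_k$ and $\boldsymbol w$.

The covariance matrix of $\boldsymbol Y$ is $\boldsymbol F(\boldsymbol I+h\boldsymbol J)\boldsymbol F^T$. The joint law of $W$ and the $Y_j$ with $j\ne k$ does not depend on $h$. Also, $\operatorname{var}Y_k=\operatorname{var}W=1$ and $\operatorname{cov}(Y_k,Y_j)=h\operatorname{cov}(W,Y_j)$ for $j\ne k$.

For $S$ not containing $k$, let $\boldsymbol u_S$ be the slopes in the regression of $W$ on $\boldsymbol Y_S$. There are three cases.

1. If $A\subset S$ and $S\cap B=\emptyset$, then $\boldsymbol Y_S$ and $\boldsymbol Z_S$ have the same span. The projection of $W$ is $w_aZ_a=(w_a/\epsilon)\sum_{j\in A}Y_j$, so $\|\boldsymbol u_S\|\approx1/\epsilon$.
2. If some $j$ lies in $S\cap B$, then $\operatorname{var}(W-Y_j)\le\epsilon^2$. Hence $\|\boldsymbol u_S-\boldsymbol e_j\|\le\epsilon\|\boldsymbol F^{-1}\|$, and $\|\boldsymbol u_S\|\lesssim1$.
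3. Suppose that $A\not\subset S$ and $S\cap B=\emptyset$. If $a\notin S$, then $\boldsymbol u_S=\boldsymbol0$. If $a\in S$, then the projection of $W$ is a multiple of $\sum_{j\in A\cap S}Y_j=\epsilon Z_a-\sum_{j\in A\setminus S}Z_j$. This variable has variance at least one, so $\|\boldsymbol u_S\|\le\sqrt d$.

Put $R_S=\operatorname{var}(\boldsymbol u_S^T\boldsymbol Y_S)\le1$. The link $(S,k)\in\omega$ has slopes $h\boldsymbol u_S$ and residual variance $1-h^2R_S\in[3/4,1]$. It falls under case 1 exactly when $\omega$ matches the pattern. Its contribution to $\Delta_\omega$ is then $\approx\epsilon^{-2}$, and is otherwise $\lesssim1$.

Links that do not involve $k$ contribute nothing. Each remaining link has the form $(S\cup\{k\},j)$ with $k\notin S$. Let $E$ be the residual of $Y_j$ on $\boldsymbol Y_S$. The slopes on $Y_k$ and on $\boldsymbol Y_S$ are

$$\lambda(h)=\frac{h\operatorname{cov}(W,E)}{1-h^2R_S}\qquad\text{and}\qquad\boldsymbol\gamma_{j|S}-h\lambda(h)\boldsymbol u_S,$$

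respectively. Since $\operatorname{cov}(W,E)^2\le\operatorname{var}E$, the residual variance is at least $\frac23\operatorname{var}E$. Differentiating, we find that the contribution is at most a constant times $1+h^2\|\boldsymbol u_S\|^2\lesssim1+h^2\epsilon^{-2}$. ∎

**Lemma 2** *Suppose that every $n_i\approx1$, that every coordinate of every $\boldsymbol\mu_i$ is at least one and $\lesssim1$, and that all entries of the $\boldsymbol D_{i,S}$ are $\lesssim1$. Put*

$$\Gamma_\omega(v)=\sum_i\sum_{(S,k)\in\omega}\|\dot{\boldsymbol\gamma}_{i,k|S}\|^2/\sigma^2_{i,k|S}.$$

*Then $\mathcal G_\omega\approx\mathcal I_c+\Gamma_\omega$ and $\Gamma_\omega\lesssim\mathcal I_c/\min_i\lambda_{\min}(\boldsymbol\Sigma_i)$.*

*Proof* At a stationary point, the weighted sample moments equal the component moments. For each link, therefore,

$$\dot{\boldsymbol\beta}^T\boldsymbol M_{i,S}\dot{\boldsymbol\beta}=n_i\big\{(\dot\beta_0+\dot{\boldsymbol\gamma}^T\boldsymbol\mu_{i,S})^2+\dot{\boldsymbol\gamma}^T\boldsymbol\Sigma_{i,SS}\dot{\boldsymbol\gamma}\big\}.$$

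This proves the second claim. It also gives $\|\dot{\boldsymbol\gamma}\|^2\le\|\dot{\boldsymbol\beta}\|^2\lesssim\dot{\boldsymbol\beta}^T\boldsymbol M_{i,S}\dot{\boldsymbol\beta}+\|\dot{\boldsymbol\gamma}\|^2$. The diagonal entries of $\boldsymbol D_{i,S}$ are at least those of $\boldsymbol M_{i,S}$, and hence at least $n_i$. Thus $\dot{\boldsymbol\beta}^T\boldsymbol D_{i,S}\dot{\boldsymbol\beta}\approx\|\dot{\boldsymbol\beta}\|^2$, and the first claim follows. ∎

The next two proofs share some notation. Pattern $r$ is assigned two components $i=(r,\pm)$, a matrix $\boldsymbol F_r$ from Lemma 1 with parameter $\epsilon_r$, and the center $\boldsymbol m_r=rN^5(1,\dots,1)^T$. Around a base parameter with equal weights, we use coordinates $\zeta=(a_i,\boldsymbol b_i,\boldsymbol U_i)_i$ given by

$$\pi_i=\frac{1+a_i}{g},\qquad\boldsymbol\mu_i=\boldsymbol\mu_i^0+\boldsymbol F_r\boldsymbol b_i,\qquad\boldsymbol\Sigma_i=\boldsymbol\Sigma_i^0+\boldsymbol F_r\boldsymbol U_i\boldsymbol F_r^T.$$

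Here $g=2m$, $\sum_ia_i=0$, and each $\boldsymbol U_i$ is symmetric. Tangent vectors are written in the same way, with

$$\|v\|^2=\sum_i\big(a_i^2+\|\boldsymbol b_i\|^2+\tfrac12\operatorname{tr}\boldsymbol U_i^2\big).$$

In both proofs, $n\approx1$, and at the maximizer the numbers $g\pi_i$ and the eigenvalues of $\boldsymbol F_r^{-1}\boldsymbol\Sigma_i\boldsymbol F_r^{-T}$ lie in $[1/2,2]$. Hence $\mathcal I_c(v)\approx\|v\|^2$ by (3). The bound on $\boldsymbol D_{i,S}$ in Lemma 2 holds because $x_l^2/\alpha_l^S\le\delta^{-1}x_l^2\sum_{l'}(|x_{l'}|^p+\delta)$, and the data, or their moments of any fixed order, are $\lesssim1$. Lemma 2 then gives

$$\mathcal G_\omega(v)\approx\|v\|^2+\Gamma_\omega(v)\lesssim\|v\|^2\max_r\epsilon_r^{-2}.\tag{6}$$

We take $N_0$ large enough for all of the estimates below.

### Proof of Theorem 4

*Step 1: the sample.* Put $\epsilon_r=c_r^{-1/2}$ and

$$R=N^{12},\qquad n_0=2dR+2,\qquad t^4=(1-1/\Lambda)n_0/2,\qquad u=N/(dR).$$

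Thus $N^{12}\le t^4\le2N^{13}$. Define $s_l\in(0,\sqrt{d+1}]$ by

$$2Rs_l^2=\begin{cases}n_0-2t^2,&l=1,2,\\ n_0-2dRu^2-2N^2,&l=3,\\ n_0,&l>3.\end{cases}$$

The *standard block* has three kinds of points:

- the *plus points* are $R$ copies of each of the $2d$ vectors $(N+u)\boldsymbol e_3\pm s_l\boldsymbol e_l$;
- the *minus points* are their reflections in the hyperplane $z_3=0$;
- the four *shared points* are $\pm t\boldsymbol e_1\pm t\boldsymbol e_2$.

Give weight one to each plus point and weight $1/2$ to each shared point. These points then have total weight $n_0$, mean $N\boldsymbol e_3$ and covariance matrix $\boldsymbol I$. The reflected statement holds for the minus points.

The sample consists of the images of the standard block under the $m$ maps $\boldsymbol z\mapsto\boldsymbol m_r+\boldsymbol F_r\boldsymbol z$, rounded to multiples of $2^{-3N^2}$. The base parameter has $\boldsymbol\mu^0_{r,\pm}=\boldsymbol m_r\pm N\boldsymbol F_r\boldsymbol e_3$ and $\boldsymbol\Sigma^0_{r,\pm}=\boldsymbol F_r\boldsymbol F_r^T$. Block $r$ and its two means lie within $N^4$ of $\boldsymbol m_r$.

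*Step 2: an idealized likelihood.* Define $\ell_0$ from the unrounded sample by retaining only some terms of the mixture density. In block $r$, retain component $(r,+)$ at plus points, component $(r,-)$ at minus points, and both at shared points.

At $\zeta=0$, the posterior probabilities at shared points are $1/2$. The derivative along $v$ of the logarithm of weighted component $(r,\pm)$, at the image of $\boldsymbol z$, is

$$q_\pm=a_\pm+\boldsymbol b_\pm^T\boldsymbol y+\tfrac12(\boldsymbol y^T\boldsymbol U_\pm\boldsymbol y-\operatorname{tr}\boldsymbol U_\pm),\qquad\boldsymbol y=\boldsymbol z\mp N\boldsymbol e_3,$$

where the index $r$ is suppressed. The moment identities of Step 1 give $\nabla\ell_0(0)=0$. Together with the formula of Louis (1982), they also give

$$\mathcal I_0(v):=-v^T\nabla^2\ell_0(0)v=n_0\|v\|^2-\sum_r\frac14\sum_{\text{shared points}}(q_+-q_-)^2.$$

Write a shared point as $\varsigma_1t\boldsymbol e_1+\varsigma_2t\boldsymbol e_2$, with $\varsigma_1,\varsigma_2=\pm1$. The average of $(q_+-q_-)^2$ over the four points is the sum of the squared coefficients of $\varsigma_1\varsigma_2$, $\varsigma_1$, $\varsigma_2$ and $1$ in $q_+-q_-$. These coefficients are linear functionals of disjoint sets of coordinates of $v$.

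The first functional is $t^2(U_{+,12}-U_{-,12})$, with squared norm $2t^4$. The next two have squared norm $2t^2(1+N^2)$. The last has squared norm at most

$$2\big\{1+N^2+(t^2-1)^2+\tfrac12(N^2-1)^2+\tfrac12(d-3)\big\}.$$

Since $t^2\ge N^6$, each of the last three squared norms is at most $2t^4-2t^2\le n_0-1$.

Let $v_r$ be the unit vector with $\boldsymbol U_{r,\pm}=\pm\boldsymbol J/\sqrt2$ and all other coordinates zero. Write $v=\sum_ry_rv_r+v'$, with $v'$ orthogonal to every $v_r$. As $n_0-2t^4=n_0/\Lambda$, we obtain

$$\mathcal I_0(v)\approx\Lambda^{-1}\sum_ry_r^2+\|v'\|^2.\tag{7}$$

*Step 3: the true likelihood.* Work on the ball $\|\zeta\|\le e^{-N^2/2}$. Before rounding, $\ell-\ell_0$ is a sum of terms $\log(1+\text{omitted}/\text{retained})$.

At a plus point, $z_3\ge N-\sqrt{N+1}$. The ratio of the omitted partner component to the retained one is therefore at most $2e^{-2Nz_3}\le e^{-3N^2/2}$. Taking up to two derivatives multiplies this bound by a factor $\lesssim1$. Minus points are treated in the same way.

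A component of another block is at Mahalanobis distance $y\ge N^5/(2\sqrt N)$ from the point. By contrast, the squared distance to a retained component is at most $N^7$, and $\log|\det\boldsymbol F_r|=O(N^2)$ for all $r$. The corresponding ratio is thus at most $e^{-y^2/4}$, and its first two derivatives are $\lesssim y^4e^{-y^2/4}$.

Rounding preserves these bounds. It moves each $\boldsymbol z$, and hence the first two derivatives of $\ell_0$, by $\lesssim e^{N/2}2^{-3N^2}$. Consequently, the gradient and Hessian of $\ell-\ell_0$ have norm at most $e^{-N^2}$ on the ball.

The third derivatives of $\ell_0$ are $\lesssim1$ there, and $\|\mathcal I_0^{-1}\|\lesssim e^N$ by (7). Hence the map

$$\zeta\mapsto\zeta+\mathcal I_0^{-1}\nabla\ell(\zeta)$$

has Lipschitz constant $\lesssim e^{N-N^2/2}$ and moves the origin by $\lesssim e^{N-N^2}$. It is a contraction of the ball. Its fixed point $\hat\zeta$ is a regular maximizer, with $\frac12\mathcal I_0\le\mathcal I\le2\mathcal I_0$. Iterating the contraction computes $\hat\zeta$ within the stated time.

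*Step 4: the rates.* The coefficients of $\Gamma_\omega$ are sums of products of a bounded number of entries of the $\boldsymbol F_r$, the $\boldsymbol\Sigma_i$, and the inverses of principal submatrices of the $\boldsymbol\Sigma_i$. Their derivatives on the ball are therefore $e^{O(N)}$. It follows that the values of $\Gamma_\omega(v)$ at $0$ and at $\hat\zeta$ differ by at most $\|v\|^2$.

By (6) and Lemma 1 with $h=0$, we have $\mathcal G_\omega(v_r)\approx c_r$ if $\omega$ matches pattern $r$, and $\mathcal G_\omega(v_r)\approx1$ otherwise. Testing (4) on the $v_r$ and using (7) gives $H(\omega)\gtrsim\Lambda C^*(\omega)$. Conversely, (6) and (7) give

$$\mathcal G_\omega(v)\lesssim C^*(\omega)\sum_ry_r^2+\Lambda\|v'\|^2\lesssim\Lambda C^*(\omega)\,\mathcal I(v).$$

Theorem 1 now yields the claim for $T(\omega)$. The claim for $T_{\mathrm{EM}}$ follows from (7) and $\mathcal I_c(v)\approx\|v\|^2$. ∎

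### Proof of Theorem 5

Put $h=1/(4\sqrt\Lambda)$ and $\epsilon_r=h/\sqrt{c_r}$. The true parameter has equal weights and

$$\boldsymbol\mu^0_{r,\pm}=\boldsymbol m_r,\qquad\boldsymbol\Sigma^0_{r,\pm}=\boldsymbol F_r(\boldsymbol I\pm h\boldsymbol J)\boldsymbol F_r^T.$$

The rationality claim follows from the formulas in the proof of Lemma 1. We have $\mathcal I(v)=\int\dot f^2/f$, where $\dot f=\sum_r\dot f_r$ and $f_r$ is the contribution of pair $r$ to $f$.

*Step 1: moments are controlled by the information.* Fix $r$, and put $\boldsymbol z=\boldsymbol F_r^{-1}(\boldsymbol x-\boldsymbol m_r)$. For $\boldsymbol s\in\mathbb R^d$, let $q=s_1s_2$. Let $P$ and $Q$ be the sum and the difference of the two polynomials $a_\pm+\boldsymbol b_\pm^T\boldsymbol s+\frac12\boldsymbol s^T\boldsymbol U_\pm\boldsymbol s$. Differentiating the Gaussian moment generating function gives

$$g\int e^{\boldsymbol s^T\boldsymbol z-\|\boldsymbol s\|^2/2}\,\dot f_r(\boldsymbol x)\,\mathrm d\boldsymbol x=P\cosh(hq)+Q\sinh(hq).\tag{8}$$

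Each Taylor coefficient of (8) of degree at most six has the form $g\int\psi(\boldsymbol z)\dot f_r$, where $\psi$ is a normalized Hermite polynomial of that degree.

Let $\mathcal B_r$ be the ball of radius $N^5/2$ about $\boldsymbol m_r$. These balls are disjoint. Every covariance matrix has norm at most $5N$, so each component has mass at most $e^{-N^8}$ outside its own ball. Also, $|\psi|\le e^{7N}$ on $\mathcal B_r$, because $1/\epsilon_r\le4e^N$. The Cauchy–Schwarz inequality therefore gives

$$\int_{\mathcal B_r}\psi^2f\lesssim1,\qquad\Big|\int\psi\dot f_r-\int_{\mathcal B_r}\psi\dot f\Big|\le e^{-N^2}\|v\|.$$

Since $(\int_{\mathcal B_r}\psi\dot f)^2\le\mathcal I(v)\int_{\mathcal B_r}\psi^2f$, all of these Taylor coefficients are $\lesssim\chi$ in absolute value, where

$$\chi=\mathcal I(v)^{1/2}+e^{-N^2}\|v\|.$$

*Step 2: upper bounds.* Let $P_j$ and $Q_j$ be the homogeneous parts of degree $j$. The parts of (8) of degrees $0,1,2,3,4$ and $6$ are

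$$P_0,\quad P_1,\quad P_2+hqQ_0,\quad hqQ_1,\quad hqQ_2+\tfrac12h^2q^2P_0,\quad\tfrac12h^2q^2P_2+\tfrac16h^3q^3Q_0.$$

Subtracting $\frac12h^2q^2$ times the third expression from the last shows that $|Q_0|\lesssim h^{-3}\chi$. The first five show that the coefficients of $P_0$, $P_1$, $P_2+hqQ_0$, $Q_1$ and $Q_2$ are $\lesssim h^{-1}\chi$.

As $q=\frac12\boldsymbol s^T\boldsymbol J\boldsymbol s$, we can thus write $v=v^{(1)}+v^{(2)}+v^{(3)}$, where:

- $v^{(1)}$ moves only the weights, and $\|v^{(1)}\|\lesssim h^{-3}\chi$;
- $v^{(2)}$ moves only the $\boldsymbol U_i$, each by a multiple of $\boldsymbol J$, and $\|v^{(2)}\|\lesssim h^{-2}\chi$;
- $\|v^{(3)}\|\lesssim h^{-1}\chi$.

In particular, $\|v\|\lesssim h^{-3}\chi$. Since $h^{-3}\le64e^{3N/2}$, this implies that $\chi\le2\mathcal I(v)^{1/2}$. Hence $\mathcal I$ is positive definite and $T_{\mathrm{EM}}\lesssim h^{-6}$.

By Lemma 1, the quantities $\Delta_\omega(\pm h)$ for pair $r$ are $\lesssim c_rh^{-2}$ if $\omega$ matches pattern $r$. Otherwise they are $\lesssim1+c_r\lesssim h^{-2}$. Also, $\epsilon_r^{-2}\le h^{-4}$. Applying (6) to the three pieces gives

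$$\mathcal G_\omega(v)\lesssim\big\{h^{-6}+h^{-4}\cdot h^{-2}C^*(\omega)+h^{-2}\cdot h^{-4}\big\}\mathcal I(v),$$

so $H(\omega)\lesssim h^{-6}C^*(\omega)$.

*Step 3: lower bounds.* Fix $r$, and let $v$ have $a_{r,\pm}=\pm1$, $\boldsymbol U_{r,\pm}=-h\boldsymbol J$, and all other coordinates zero. Let $\varphi_u$ be the Gaussian density with mean $\boldsymbol m_r$ and covariance matrix $\boldsymbol F_r(\boldsymbol I+u\boldsymbol J)\boldsymbol F_r^T$. With primes denoting derivatives in $u$, the error bound for the trapezoidal rule gives

$$g|\dot f|=\big|\varphi_h-\varphi_{-h}-h(\varphi'_h+\varphi'_{-h})\big|\le h^3\sup_{|u|\le h}|\varphi'''_u|.$$

The integral of $\sup_{|u|\le h}|\varphi_u'''|^2/\varphi_h$ is bounded by an absolute constant. Indeed, after the coordinates $z_3,\dots,z_d$ are integrated out, the integrand is at most a fixed polynomial times

$$\exp\Big[-\Big\{\frac1{1+h}-\frac1{2(1-h)}\Big\}(z_1^2+z_2^2)\Big],$$

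and the expression in braces is at least $2/15$ for $h\le1/4$. Since $f\ge\varphi_h/g$, it follows that $\mathcal I(v)\lesssim h^6$.

On the other hand, $\mathcal G_\omega(v)\ge\mathcal I_c(v)\gtrsim1$. If $\omega$ matches pattern $r$, then (6) and Lemma 1 give $\mathcal G_\omega(v)\gtrsim h^2\epsilon_r^{-2}=c_r$. Thus $T_{\mathrm{EM}}\gtrsim h^{-6}$ and $H(\omega)\gtrsim h^{-6}C^*(\omega)$. As $h^{-6}\approx\Lambda^3$, Theorem 1 completes the proof. ∎

### Proof of Corollary 1

By Theorem 3, a crossover of two members of $\mathcal O$ has relaxation time at most $4\max_{\omega\in\mathcal O}T(\omega)$. A fast set is therefore closed under crossover.

Conversely, let $\mathcal O$ be closed under crossover. Call a link with $S\ne\emptyset$ *unused* if it belongs to no member of $\mathcal O$. We claim that an ordering $\omega$ without unused links lies in $\mathcal O$. Some member contains $(\{\omega_1\},\omega_2)$, and so agrees with $\omega$ in its first two positions. If a member agrees with $\omega$ in its first $l<d$ positions, then its crossover with a member containing $(\{\omega_1,\dots,\omega_l\},\omega_{l+1})$ agrees in $l+1$ positions. The claim follows by induction.

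Now take one pattern of cost $\Lambda$ for each unused link. Then $C^*=1$ on $\mathcal O$, and $C^*=\Lambda$ elsewhere. Apply Theorem 4 or Theorem 5 with $\Lambda\to\infty$ and $N=\lceil\log\Lambda\rceil$. ∎

### Proof of Theorem 6

Take a formula in conjunctive normal form with variables $1,\dots,s$, and delete any clause that contains both a variable and its negation. Put $d=s+2$, $j=s+1$ and $k=s+2$.

The first pattern is $(\{k\},\emptyset,j)$, which is matched exactly when $k$ precedes $j$. For each clause, add the pattern $(A,B,k)$, where $A$ consists of $j$ and the negated variables of the clause, and $B$ consists of its unnegated variables.

Given an ordering, declare a variable true if it precedes $k$. When $j$ precedes $k$, the pattern of a clause is matched exactly when that clause is false. Hence an ordering that matches no pattern exists if and only if the formula is satisfiable.

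Let $N$ be the least even integer that is at least $\max\{N_1,d,m\}$, where $N_1\ge N_0$ is a constant. Give every pattern the cost $\Lambda=2^N$. Construct the instance of Theorem 4, or that of Theorem 5 for a population rule. Its length $L$ is polynomial in $N$, and requests for digits of $\hat{\boldsymbol\theta}$ can be answered in polynomial time. A request for more than polynomially many digits would be costlier, but the contraction in the proof of Theorem 4 can be continued by Newton's method with fast arithmetic. This produces $b$ digits in time $b^{1+o(1)}$ times a polynomial in $N$ (Brent 1976).

If the formula is satisfiable, then every ordering that matches a pattern has loss $\gtrsim2^N$. The guaranteed loss is at most $2^{(1-\eta)N}$ times a fixed power of $N$. For a large enough $N_1$, the rule must therefore return an ordering that matches no pattern. Checking its output decides satisfiability.

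In case (a), this takes polynomial time, so $\mathrm P=\mathrm{NP}$ (Cook 1971). In case (b), it takes time $(2-\eta/2)^s$ times a polynomial in the length of the formula, which contradicts SETH. ∎
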